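\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\wbar}{\overline{\mathbf{w}}}
\newcommand{\what}{\widehat{\mathbf{w}}}
\newcommand{\werr}{\widetilde{\mathbf{w}}}
\newcommand{\bd}{\partial\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of the Network Lasso Error Bound for Localized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network Lasso (nLasso) fits one linear model per node of a graph and
couples these models through their total variation. Jung and Tran bounded
its estimation error under a network compatibility condition. We give a
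simpler proof of their theorem, with the same hypotheses and the same
constant. The proof follows a single quantity, the nLasso objective with its
penalty centered at the true weights, and bounds this quantity in terms of
itself by one chain of three inequalities. It controls the training error at
no extra cost. A separate example shows that the constant cannot be improved.
\end{abstract}

\section{Introduction}

Many datasets come with a graph that records which data points are alike.
When labels are scarce, this graph lets a data point profit from labels
observed elsewhere. The network Lasso (nLasso) of Hallac, Leskovec and Boyd
\cite{HLB} does so by giving each node its own model and penalizing the
differences between neighboring models.

Jung and Tran \cite[Thm.~2]{JT} analyzed nLasso for node-wise linear models
whose true weights are constant on clusters. Under a network compatibility
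condition (NCC), they bounded the total variation of the estimation error by
an explicit multiple of the label noise. Their proof follows those for scalar
\cite{JTM} and vector-valued \cite{TBJ} graph signals. It treats the error
inside clusters and the error between clusters as two unknowns. It bounds the
first in terms of the second, derives another inequality to solve for the
second, and substitutes back.

This pattern comes from compressed sensing, where it combines the cone and
tube constraints \cite{CRT}. The textbook analysis under the robust null space
property, of which the NCC is a graph analogue, likewise solves for one part of
the error and substitutes back \cite[Thm.~4.20]{FR}. The closest result for
sparse vectors that we know is that of Petersen and P.~Jung \cite[Thm.~3.1]{PJ}.

{\bf Contribution.} We prove the theorem of \cite{JT} without solving for either
part of the error. Let $J$ be the rescaled nLasso objective with its penalty
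centered at the true weights $\wbar$. At $\wbar$, it measures the noise. At an
nLasso solution $\what$, it dominates the estimation error. The whole argument
consists of showing that
\[
J(\what)-J(\wbar)\le\gamma\,\big(J(\what)+J(\wbar)\big)
\]
for an explicit $\gamma<1$.

The earlier proofs are already elementary, and we use the same basic facts:
optimality, the NCC and the triangle inequality. The simplification lies in
the choice of $J$, which removes the two intermediate error bounds and the
back-substitution. The complete proof is in Section~\ref{sec_proof} and
invokes no outside result. Section~\ref{sec_example}, which the proof does not
need, shows that the bound is attained.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^p$
and $\ve_1,\ldots,\ve_p$ for the standard basis.

\section{Problem Formulation}

The setting is that of \cite{JT}. Let $\mathcal{G}=(\mathcal{V},\mathcal{E},\mathbf{A})$
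be a finite undirected graph with a weight $A_{ij}>0$ on each edge $\{i,j\}$.
Node $i$ has a known feature vector $\vx^{(i)}\in\mathbb{R}^p$. A graph signal
$\vw$ is a choice of one vector $\vw^{(i)}\in\mathbb{R}^p$ per node, and
$\mathcal{W}$ is the space of these signals.

On a training set $\M\subseteq\mathcal{V}$ we observe the labels
\begin{equation}
\label{equ_model}
y^{(i)}=\big(\vx^{(i)}\big)^T\wbar^{(i)}+\varepsilon^{(i)},
\end{equation}
where $\wbar\in\mathcal{W}$ is unknown and the noise values
$\varepsilon^{(i)}\in\mathbb{R}$ are arbitrary. The training error of
$\vw\in\mathcal{W}$ is the sum of its absolute residuals,
\begin{equation}
\label{equ_train}
\widehat{E}(\vw):=\sum_{i\in\M}\big|y^{(i)}-\big(\vx^{(i)}\big)^T\vw^{(i)}\big|.
\end{equation}
In particular, $\widehat{E}(\wbar)=\sum_{i\in\M}|\varepsilon^{(i)}|$.

\section{Network Lasso}

Each edge set $\mathcal{S}\subseteq\mathcal{E}$ defines a seminorm
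\begin{equation}
\|\vw\|_{\mathcal{S}}:=\sum_{\{i,j\}\in\mathcal{S}}A_{ij}\,\|\vw^{(i)}-\vw^{(j)}\|
\end{equation}
on $\mathcal{W}$. Taking all edges gives the total variation (TV)
$\|\vw\|_{\TV}:=\|\vw\|_{\mathcal{E}}$. An nLasso solution with parameter
$\lambda>0$ is any
\begin{equation}
\label{equ_nlasso}
\what\in\argmin_{\vw\in\mathcal{W}}\ \widehat{E}(\vw)+\lambda\|\vw\|_{\TV}.
\end{equation}

\section{Error Analysis for nLasso}

Fix a partition $\mathcal{F}$ of $\mathcal{V}$ into clusters. Its boundary
$\bd$ is the set of edges whose endpoints lie in different clusters. A graph
signal is piece-wise constant if it is constant on every cluster.

\begin{definition}[{\cite[Def.~1]{JT}}]
The NCC holds for $\M$ with constants $K,L>0$ if every $\vw\in\mathcal{W}$ obeys
\begin{equation}
\label{equ_ncc}
\frac{L}{\sqrt{p}}\,\|\vw\|_{\bd}\le
K\sum_{i\in\M}\big|\big(\vx^{(i)}\big)^T\vw^{(i)}\big|
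+\|\vw\|_{\mathcal{E}\setminus\bd}.
\end{equation}
\end{definition}

\begin{theorem}
\label{thm_main}
Let the labels follow \eqref{equ_model} with $\wbar$ piece-wise constant, and
let the NCC hold with $K>0$ and $L>\sqrt{p}$. Then, for $\lambda=1/K$, every
solution $\what$ of \eqref{equ_nlasso} obeys
\begin{multline}
\label{equ_bound}
\|\what-\wbar\|_{\TV}+K\widehat{E}(\what)\\
\le K\Big(1+\frac{4\sqrt{p}}{L-\sqrt{p}}\Big)\sum_{i\in\M}|\varepsilon^{(i)}|.
\end{multline}
\end{theorem}

Dropping the nonnegative term $K\widehat{E}(\what)$ gives exactly
\cite[Thm.~2]{JT}. Keeping it is what makes the proof short. Indeed, set
$\ell:=L/\sqrt{p}>1$ and define the \emph{centered objective}
\begin{equation}
\label{equ_J}
J(\vw):=K\widehat{E}(\vw)+\|\vw-\wbar\|_{\TV}.
\end{equation}
The left side of \eqref{equ_bound} is $J(\what)$ and the right side is
$(1+4/(\ell-1))J(\wbar)$. Hence \eqref{equ_bound} is equivalent to
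\begin{equation}
\label{equ_goal}
(\ell-1)\,J(\what)\le(\ell+3)\,J(\wbar).
\end{equation}

The constant agrees with the one known for sparse vectors. For null space
constants $\rho,\tau$ and a weight $\mu\ge2\tau/(1+\rho)$ on the data term, the
$\ell_1$ bound in \cite[Thm.~3.1]{PJ} multiplies the noise by
$(2\tau+(1+\rho)\mu)/(1-\rho)$. This equals $K(\ell+3)/(\ell-1)$ for
$\rho=1/\ell$, $\tau=K/\ell$ and $\mu=K$.

Our proof reads the NCC as saying that the boundary carries less than half of
a total. This device is borrowed from the analysis of $\ell_1$ regression with
outliers; see Flores and Brice\~no-Arias \cite[Lem.~3.3]{FB} and the
references there. Their lemma also tracks one quantity, the distance between
two fits. Transferred directly to nLasso, with boundary edges as outliers, it
gives the weaker TV bound with $2\ell+2$ in place of $\ell+3$. By measuring the
fit against the noisy labels, \eqref{equ_J} retains the full strength.

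\section{A Worst-Case Example}
\label{sec_example}

For every $p\ge1$, $K>0$ and $L>\sqrt{p}$, we construct a dataset with nonzero
noise that satisfies the hypotheses of Theorem~\ref{thm_main}, together with
an nLasso solution whose TV error equals the right side of \eqref{equ_bound}.

{\bf Two-Star Dataset.} Join two unlabeled hubs $a,b$ by an edge of weight $2$.
Add labeled leaves $(g,r)$ for $g=1,2,3$ and $r=1,\ldots,p$, with the parameters
\[
\begin{array}{c|ccc}
g & 1 & 2 & 3\\ \hline
h_g & a & a & b\\
c_g & \ell+1 & \ell-1 & 2\ell\\
\vt_g & \mathbf{0} & \ve_1 & \ve_1
\end{array}
\]
Leaf $(g,r)$ is attached to the hub $h_g$ by an edge of weight $c_g$. It has
feature vector $(c_g/K)\ve_r$ and label $(c_g/K)\ve_r^T\vt_g$.

The clusters are the two stars. The true weights are $\mathbf{0}$ on the star
of $a$ and $\ve_1$ on the star of $b$. Only leaf $(2,1)$ is noisy, with noise
$(\ell-1)/K$, so the right side of \eqref{equ_bound} equals $\ell+3$.

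{\bf Verification.} For all $\vw\in\mathcal{W}$, $\vt\in\mathbb{R}^p$ and $g$,
\begin{multline}
\label{equ_star}
\sum_{r=1}^p\Big(\big|\ve_r^T(\vw^{(g,r)}-\vt)\big|+\|\vw^{(g,r)}-\vw^{(h_g)}\|\Big)\\
\ge\sum_{r=1}^p\big|\ve_r^T(\vw^{(h_g)}-\vt)\big|\ge\|\vw^{(h_g)}-\vt\|.
\end{multline}
Multiply \eqref{equ_star} by $c_g$ and sum over $g$. With $\vt=\mathbf{0}$, this
shows that the right side of \eqref{equ_ncc} is at least
$2\ell(\|\vw^{(a)}\|+\|\vw^{(b)}\|)\ge\ell\|\vw\|_{\bd}$, so the NCC holds.
With $\vt=\vt_g$, and after adding the edge $\{a,b\}$, it gives
\begin{align*}
&K\widehat{E}(\vw)+\|\vw\|_{\TV}\\
&\quad\ge(\ell+1)\|\vw^{(a)}\|+(\ell-1)\|\vw^{(a)}-\ve_1\|\\
&\qquad\quad+2\|\vw^{(a)}-\vw^{(b)}\|+2\ell\|\vw^{(b)}-\ve_1\|\\
&\quad\ge(\ell+1)\big(\|\vw^{(a)}\|+\|\vw^{(a)}-\ve_1\|\big)\ge\ell+1.
\end{align*}

Let $\what$ equal $\mathbf{0}$ at leaf $(1,1)$ and $\ve_1$ at all other nodes.
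It fits every label and has TV $\ell+1$, so it is one of the solutions of
\eqref{equ_nlasso} for $\lambda=1/K$. The error $\what-\wbar$ has a unit jump
across the edge at leaf $(1,1)$, a unit jump across $\{a,b\}$, and no other
jump. Thus $\|\what-\wbar\|_{\TV}=(\ell+1)+2=\ell+3$, as claimed.

\section{Proof of Theorem \ref{thm_main}}
\label{sec_proof}

Put $\werr:=\what-\wbar$. Subtracting $\wbar$ from a signal changes no
difference inside a cluster, so \eqref{equ_J} can be written as
\[
J(\vw)=\big[K\widehat{E}(\vw)+\|\vw\|_{\TV}\big]+\|\vw-\wbar\|_{\bd}-\|\vw\|_{\bd}.
\]
The bracket is $K$ times the nLasso objective, so it is no larger at $\what$
than at $\wbar$. Each of the other two terms changes by at most
$\|\werr\|_{\bd}$ between these points, by the triangle inequality. Therefore
\begin{align*}
J(\what)-J(\wbar)
&\le 2\,\|\werr\|_{\bd}\\
&\le\tfrac{2}{\ell+1}\Big(K\!\sum_{i\in\M}\!\big|(\vx^{(i)})^T\werr^{(i)}\big|+\|\werr\|_{\TV}\Big)\\
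&\le\tfrac{2}{\ell+1}\big(J(\what)+J(\wbar)\big).
\end{align*}
The second step is the NCC \eqref{equ_ncc} for $\werr$, with $\|\werr\|_{\bd}$
added to both sides. In the third step, $(\vx^{(i)})^T\werr^{(i)}$ is the
difference of the residuals of $\wbar$ and $\what$ at node $i$, so the sum is
at most $\widehat{E}(\wbar)+\widehat{E}(\what)$. Multiplying by $\ell+1$ and
collecting terms gives \eqref{equ_goal}, and hence \eqref{equ_bound}. \qed

\end{document}
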